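# Community Detection in the Stochastic Block Model Has No Quadratic Speedup in the $k$-Machine Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-machine model, the vertices of an $n$-vertex graph are spread at random over $k$ machines joined by links of small bandwidth. Connectivity, minimum spanning tree and PageRank can be solved in $\tilde O(n/k^2)$ rounds at every edge density. For community detection in the stochastic block model, this quadratic speedup has been obtained for sparse graphs, and broadcasting gives $\tilde O(n/k)$ rounds for dense ones.

We prove that quadratic speedup is impossible in general. Consider two communities with edge probabilities $p>q$ bounded away from $0$ and $1$, and let $s=n(p-q)^2\ge 1$. For $s^2\log^8 n\le k\le n^{1/5}$, any algorithm whose output has constant correlation with the communities needs $\tilde\Omega(n/(k^{5/3}s^{2/3}))$ rounds. By contrast, two rounds suffice for exact recovery when $s\ge C\log n$ and $k\le s^2/(C\log n)$. The complexity thus jumps from constant to polynomial at $k=\tilde\Theta(s^2)$.

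Two-party reductions cannot prove this bound, and the usual multiparty methods do not apply because each edge is known to two machines. We develop a discrepancy bound that allows for shared edges, and combine it with analytic continuation in the signal strength. The method also gives an $\tilde\Omega(n^{16/15})$ message lower bound for community detection in CONGEST with known neighbors, and a tight $\tilde\Theta(n/k)$ round bound for counting the edges that leave a given vertex set.

## I. Introduction

The stochastic block model (SBM), or planted partition model, is the standard random graph model for community detection [1]. Vertices in the same community are adjacent with probability $p$, and vertices in different communities with probability $q$. When one processor holds the whole graph, spectral methods find the communities even if $p$ and $q$ are very close [6], [19]. Large graphs are stored on many machines, however, and then the main cost is communication.

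Fathi, Molla and Pandurangan [11] initiated the study of this cost in the $k$-machine model of Klauck et al. [13]. For $r$ communities, they give a random walk algorithm with round complexity
$$\tilde O\Big(\Big(\frac{n^2}{k^2}+\frac n{kr}\Big)\big(p+q(r-1)\big)\Big).$$
This is $\tilde O(n/k^2)$ for polylogarithmic degrees, but it grows with the number of edges. For connectivity, minimum spanning tree and PageRank, early $\tilde O(n/k)$ bounds were improved to $\tilde O(n/k^2)$ regardless of the number of edges [21], [22]. It is natural to ask whether community detection admits the same improvement.

If $p/q$ is large, as in [11], density is no obstacle: one can discard edges at random until the graph is sparse. The question concerns the remaining case, where $p-q$ is small and discarding most edges destroys the signal. To our knowledge, no lower bound was known for community detection in the $k$-machine model.

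### A. Our Contributions

We answer the question in the negative. Consider two communities in a dense graph, and let $s=n(p-q)^2$ be the signal-to-noise ratio. A centralized algorithm recovers the communities exactly once $s\ge C\log n$.

Our main result (cf. Theorem 7) is that, for $s^2\log^8n\le k\le n^{1/5}$, the machines must exchange
$$\Omega\Big(n\,(k/s^2)^{1/3}\big/\log^{4/3}(2s)\Big)$$
bits, even to label $51\%$ of the vertices correctly. The algorithm may use any number of rounds, shared randomness and unlimited local computation. For polylogarithmic $s$, which includes the thresholds for weak and exact recovery, this gives (cf. Theorem 8):

- $\tilde\Omega(n/k^{5/3})$ rounds in the $k$-machine model;
- $\tilde\Omega(n^{16/15})$ messages for algorithms with polynomially many rounds in CONGEST, even if vertices know the IDs of their neighbors.

The condition on $k$ is the right one up to logarithmic factors. If $s\ge C\log n$ and $k\le s^2/(C\log n)$, exact recovery takes two rounds (cf. Theorem 11). So adding machines can raise the round complexity from constant to polynomial.

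The hardness is specific to point-to-point communication among many machines. For $s\ge C\log n$, half of the machines together can recover every label without hearing from the other half. Moreover, $\tilde O(n)$ bits suffice on a shared blackboard. Our tool for separating these models is a discrepancy bound for machines that share edges (cf. Lemma 4). It also shows that counting the edges that leave a given set, the basic step in evaluating conductance or modularity, takes $\tilde\Theta(n/k)$ rounds (cf. Theorem 9).

For community detection itself, we do not close the gap between $n/k^{5/3}$ and the upper bound $\tilde O(n/k)$.

### B. Model, Definitions, and Preliminaries

*1) Graph Model:* The labels $\sigma\in\{\pm1\}^n$ are uniformly random. Independently, each pair $uv$ is an edge with probability $p$ if $\sigma_u=\sigma_v$, and with probability $q$ otherwise. We fix constants $\epsilon\in(0,1/2)$ and $\eta\in(0,1]$, and assume
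$$\epsilon\le q<p\le1-\epsilon,\qquad s=n(p-q)^2\ge1 .$$
An output $\hat\sigma\in\{\pm1\}^n$ achieves *$\eta$-recovery* if $|\langle\hat\sigma,\sigma\rangle|\ge\eta n$. Exact recovery is the case $\eta=1$. Algorithms know $n$, $p$ and $q$.

Throughout, $n$ is sufficiently large and constants may depend on $\epsilon$ and $\eta$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides polylogarithmic factors in $n$.

*2) Distributed Computing Models:*

**$k$-machine model.** Each vertex is assigned to a uniformly random home machine, and the assignment is public. A machine's input consists of all edges incident to its vertices. In each round, each machine can send $B$ bits to each other machine, where $B$ is polylogarithmic in $n$. The label of each vertex is output by one machine. That machine need not be the home of the vertex and may depend on the input.

**CONGEST model.** Each vertex is a processor that knows its ID in $[n]$ and the IDs of its neighbors (the $KT_1$ assumption, as in [11]). Messages have $O(\log n)$ bits, and each vertex outputs its own label. Our bound holds even if non-adjacent vertices can communicate.

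The lower bounds use only the following structure, which both models have.

**Definition 1** (Local protocol). Fix a partition of the vertices among $k$ machines. A *local protocol of cost $L$* consists of:

- for each machine $i$ and binary string $\pi_i$, a set $\mathcal R_i(\pi_i)$ of inputs of machine $i$;
- a family of tuples $\pi=(\pi_1,\dots,\pi_k)$ with $\sum_i|\pi_i|\le L$, each carrying an output.

The *cell* of $\pi$ is the set of instances on which the input of machine $i$ lies in $\mathcal R_i(\pi_i)$ for every $i$. The cells of the family must be disjoint. On an instance in a cell, the protocol returns the output of that cell. On any other instance it fails.

**Lemma 1.** *Fix the partition and the random bits. A $T$-round $k$-machine algorithm that outputs a labeling yields a local protocol of cost $O(Tk^2B+n\log n)$. A CONGEST algorithm with $M$ messages and $n^{O(1)}$ rounds yields, for any partition, a local protocol of cost $O((M+n)\log n)$.*

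*Proof.* Let $\pi_i$ record everything that machine $i$ sends, receives and outputs. Let $\mathcal R_i(\pi_i)$ be the set of inputs on which machine $i$, when fed the recorded incoming messages, produces the recorded outgoing messages and output. By induction on rounds, the cell of an execution consists of exactly the instances that produce that record. For CONGEST, each machine simulates its vertices, and each message is recorded with its round, sender and receiver. ∎

### C. Analytic Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{S_j}$ for the operator, Frobenius, nuclear and Schatten $j$-norms. For complex matrices, $Z^T$ is the transpose and $Z^*$ is the adjoint. The pairing $\langle Z,Z'\rangle=\operatorname{tr}(Z^TZ')$ is *bilinear*. Logarithms are natural unless a base is shown. We use five standard facts.

**(F1)** Take functions of independent variables, with each variable occurring in at most two of the functions. Multiply them and integrate out the variables that occur twice. The $L^2$ norm of the result is at most the product of their $L^2$ norms. The same holds for finite sums and Euclidean norms. (Merge two functions at a time and apply Cauchy–Schwarz.)

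**(F2)** For a bilinear function on a product of two finite-dimensional convex sets, one of which is compact, $\inf\sup=\sup\inf$ [26].

**(F3)** If $g$ is convex and $1$-Lipschitz and $X$ is a uniform sign vector, then $\Pr[|g(X)-\operatorname{median} g(X)|\ge r]\le4e^{-r^2/16}$ [27].

**(F4)** An $N\times N$ standard Gaussian matrix $W$ satisfies $\Pr[\|W\|>2\sqrt N+r]\le e^{-r^2/2}$ [9].

**(F5)** If $f\not\equiv0$ is entire, then $\log|f|$ is subharmonic. Suppose a subharmonic function on a bounded domain is bounded above and has $\limsup\le0$ at all but finitely many boundary points. Then it is at most $0$ on the domain [24].

## II. Related Works

Distributed algorithms for the SBM include the averaging dynamics of Becchetti et al. [5], the algorithm of [11], and the massively parallel algorithms of Li, Peng and Zhu [17]. Kempe and McSherry [12] gave a decentralized implementation of spectral methods. Our upper bounds use standard spectral ideas and serve to locate the lower bound.

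In the $k$-machine model, $\tilde\Omega(n/k^2)$ rounds are necessary for connectivity [13], PageRank [22] and maximal independent set [16]. Larger bounds are known when the required output forces a machine to learn a lot. Examples are $\tilde\Omega(n/k)$ for spanning tree when both endpoints must learn each tree edge [13], and $\tilde\Omega(n^2/k^{5/3})$ for enumerating the triangles of a dense graph [22]. These proofs bound the information that crosses one cut of the machine network. Likewise, the $KT_1$ message lower bounds in [10], [20] use two-party reductions or restrict the algorithm to comparing IDs.

Separations between point-to-point and blackboard communication are known for number-in-hand inputs, through symmetrization [23], [29] and information complexity [7]. Lower bounds for distributed estimation [8] use inputs that are independent given the parameter. These arguments do not carry over to vertex partitions, where the other machines jointly know every edge that leaves a given machine. Linear graph sketches [2] show that shared edges can really save communication.

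Several of our ingredients have classical origins. Discrepancy for players with overlapping inputs is due to Babai, Nisan and Szegedy [3]. Factorization norms and their duals were developed for communication complexity by Linial and Shraibman [18]. Treating a success probability as a slowly varying function of one parameter is the polynomial method [4], which Razborov [25] brought to communication complexity. Klauck, Špalek and de Wolf [14] used it for exponentially small success probabilities. The method of comparing a planted Gaussian model with pure noise through its likelihood ratio is also standard; see [15]. What is new here is a factorization that charges each shared block of edges to its two owners separately (Lemmas 3 and 4), and the estimate for complex signal strength (Lemma 5).

## III. Lower Bound for Community Detection

**Outline of the Proof.** Let each machine hold $N$ vertices, and let $x_i$ be the labels at machine $i$. Machines $i$ and $j$ share a block $W_{ij}$ of the input. Relative to pure noise, the planted distribution weights this block by a function $K_t(W_{ij};x_i,x_j)$, where $t$ is the signal strength. The success probability of a protocol is then an entire function of $t$. It is exponentially small near $0$ and at most $1$ on the real line. If it is also not too large on a big complex disc, the maximum principle makes it exponentially small at the true value of $t$.

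The main work is the bound on the disc. First, we show that all machines use a block only through one fixed space of functions, of controlled dimension. Second, on that space we factor $K_t$ into a part for machine $i$, small on average over $x_j$, and a part for machine $j$, small on average over $x_i$. The cost of choosing a transcript is then paid separately by each machine. This is where point-to-point communication enters.

### A. A Discrepancy Bound for Shared Edges

Let $(\Omega,Q)$ be a probability space, and let $\mathcal X$ be a set of size $2^N$ with the uniform measure. A *kernel* is a measurable function $K:\Omega\times\mathcal X\times\mathcal X\to\mathbb C$ with $|K|\le e^N$.

**Definition 2** (Cycle norm). Given $d\times d$ unitary matrices $(U_{xy})_{x,y\in\mathcal X}$ and $W\in\Omega$, define an operator on $L^2(\mathcal X;\mathbb C^d)$ by
$$(M_Wg)(x)=\mathbb E_y\,K(W;x,y)\,U_{xy}\,g(y).$$
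For an integer $m\ge2$, let
$$\|K\|_m=\sup_{d,\,U}\Big(\tfrac1d\,\mathbb E_W\operatorname{tr}\big[(M_WM_W^*)^m\big]\Big)^{1/(2m)}.$$

The matrices $U_{xy}$ do not depend on $W$. This lets us remove them.

**Lemma 2.** *Suppose $K(W;x,y)=\chi(W)K'(W;x,y)$ with $\chi\in\{0,1\}$, and let $\psi\ge\chi$. Assume that the expectations below exist. Then*
$$\|K\|_m^{2m}\le\mathbb E_{x_1,\dots,x_m,y_1,\dots,y_m}\Big|\mathbb E_W\,\psi(W)\prod_{\ell=1}^mK'(W;x_\ell,y_\ell)\overline{K'(W;x_{\ell+1},y_\ell)}\Big|,$$
*where $x_{m+1}=x_1$.*

*Proof.* Let $M'_W$ be the operator built from $K'$. The trace of $(M'_WM'^*_W)^m$ is nonnegative, so
$$\operatorname{tr}[(M_WM_W^*)^m]\le\psi(W)\operatorname{tr}[(M'_WM'^*_W)^m].$$
The last trace is the average over the $x_\ell,y_\ell$ of the displayed product times $\operatorname{tr}\prod_\ell U_{x_\ell y_\ell}U^*_{x_{\ell+1}y_\ell}$. This factor does not depend on $W$ and has modulus at most $d$. ∎

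A small cycle norm gives a factorization on any fixed space of functions.

**Lemma 3.** *Let $\varphi=(\varphi_1,\dots,\varphi_d)^T$ be orthonormal in $L^2(Q)$. Let $0<\delta<1$, and let $w\ge\|K\|_m$ be positive. Put*
$$\Omega_0=\{W:\|\varphi(W)\|^2\le d/\delta\},\qquad\Gamma_{xy}=\mathbb E_W\big[\mathbf 1_{\Omega_0}K(W;x,y)\,\varphi\varphi^T\big],$$
*and let $\omega\ge2w(d^2/\delta)^{1/(2m)}$. Then there are factorizations $\Gamma_{xy}=A_{xy}^TA'_{xy}$ with*
$$\mathbb E_y\,A_{xy}^*A_{xy}\preceq\omega I\ \text{ for all }x,\qquad\mathbb E_x\,A'^*_{xy}A'_{xy}\preceq\omega I\ \text{ for all }y .$$

*Proof.* Let $\mathcal S$ be the set of families $(P_{xy},P'_{xy})=(A^*_{xy}A_{xy},A'^*_{xy}A'_{xy})$ that arise from factorizations of the $\Gamma_{xy}$, with any finite number of rows. This set is convex: stack two factorizations with weights $\sqrt\lambda$ and $\sqrt{1-\lambda}$. Let $\mathcal D$ be the compact convex set of families of positive semidefinite matrices $(\rho_x),(\rho'_y)$ with $\mathbb E_x\operatorname{tr}\rho_x+\mathbb E_y\operatorname{tr}\rho'_y=1$. Consider the bilinear function
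$$\mathcal F=\mathbb E_{x,y}\big[\operatorname{tr}(\rho_xP_{xy})+\operatorname{tr}(\rho'_yP'_{xy})\big].$$
Its maximum over $\mathcal D$ is the largest eigenvalue among the matrices $\mathbb E_yP_{xy}$ and $\mathbb E_xP'_{xy}$. By (F2), it suffices to show that $\inf_{\mathcal S}\mathcal F\le\omega/2$ at each point of $\mathcal D$.

Put $\tilde\Gamma_{xy}=(\rho_x^{1/2})^T\,\Gamma_{xy}\,\rho_y'^{1/2}$. The singular value decomposition gives $\tilde\Gamma_{xy}=\tilde A^T\tilde A'$ with $\|\tilde A\|_F^2=\|\tilde A'\|_F^2=\|\tilde\Gamma_{xy}\|_*$. If $\rho_x$ and $\rho'_y$ are invertible, take $A_{xy}=\tilde A\rho_x^{-1/2}$ and $A'_{xy}=\tilde A'\rho_y'^{-1/2}$. This shows that
$$\inf_{\mathcal S}\mathcal F\le2\,\mathbb E_{x,y}\|\tilde\Gamma_{xy}\|_* .$$
The singular case follows by adding a vanishing multiple of $I$.

Choose unitaries with $\|\tilde\Gamma_{xy}\|_*=\langle U_{xy},\tilde\Gamma_{xy}\rangle$, and let $M_W$ be the operator of Definition 2. Define
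$$g_x=(\rho_x^{1/2})^T\varphi(W),\qquad g'_y=(\rho_y'^{1/2})^T\varphi(W),\qquad\nu(W)=\mathbb E_x\|g_x\|^2+\mathbb E_y\|g'_y\|^2 .$$
Then
$$2\,\mathbb E_{x,y}\|\tilde\Gamma_{xy}\|_*=2\,\mathbb E_W\big[\mathbf 1_{\Omega_0}\,\mathbb E_x\,g_x^T(M_Wg')(x)\big]\le\mathbb E_W\big[\mathbf 1_{\Omega_0}\,\nu(W)\,\|M_W\|\big].$$
Orthonormality gives $\mathbb E\nu=1$, and on $\Omega_0$ we have $\nu\le\|\varphi\|^2\le d/\delta$. By Jensen's inequality for the probability measure $\nu\,dQ$, the right side is at most
$$\Big(\frac d\delta\,\mathbb E_W\|M_W\|^{2m}\Big)^{1/(2m)}\le\Big(\frac{d^2}\delta\Big)^{1/(2m)}w\le\frac\omega2 .\qquad∎$$

Now let $k\ge2$ and $h=\binom k2$. Let $(W_{ij})_{i<j}$ be independent with law $Q$, and let $x=(x_1,\dots,x_k)$ be uniform in $\mathcal X^k$. The *blocks of machine $i$* are the $k-1$ variables with $i$ as an index. For each $i$, each string $\pi_i$ of length at most $L$ and each $x_i$, let $a_i(\pi_i,x_i;\cdot)$ be a complex function of these blocks with $|a_i|\le1$. Define
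$$I_\pi(x)=\mathbb E_W\prod_ia_i(\pi_i,x_i;W)\prod_{i<j}K(W_{ij};x_i,x_j),\qquad\operatorname{disc}(x)=\sum_{\pi:\ \sum_i|\pi_i|\le L}|I_\pi(x)| .$$

**Lemma 4.** *Let $m\ge k^2$ and $w\ge\max(\|K\|_m,e^{-N})$. If $\mathcal G\subseteq\mathcal X^k$ has probability $\beta>0$, then*
$$\mathbb E[\log\operatorname{disc}(x)\mid\mathcal G]\le h\log w+C_0\Big(L+k^2+k\log\frac1\beta+\frac{k^4N}m\Big),$$
*where $C_0$ is an absolute constant.*

*Proof.* Put $\delta=e^{-k^2N}/(2k^2)$ and $d_0=2^{L+N+2}\delta^{-2}$.

*Step 1: a fixed space for each block.* Take the Schmidt (singular value) decomposition
$$a_i(\pi_i,x_i;W)=\sum_e\lambda_e\,\alpha_e(W_{ij})\,\alpha'_e(\text{other blocks of }i).$$
Since $\sum_e\lambda_e^2\le1$, at most $\delta^{-2}$ terms have $\lambda_e>\delta$. Collect the corresponding $\alpha_e$ over all $(\pi_i,x_i)$, and do the same for machine $j$. These functions lie in a nonzero space $\mathcal H_{ij}\subseteq L^2(Q)$ of dimension at most $d_0$. This space depends on neither $x$ nor $\pi$.

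Fix an orthonormal basis of $\mathcal H_{ij}$, and let $\Omega_{ij}$ be the set $\Omega_0$ of Lemma 3. By Markov's inequality, $Q(\Omega_{ij})\ge1-\delta$. Inserting all the indicators $\mathbf 1_{\Omega_{ij}}$ therefore changes $I_\pi(x)$ by at most $h\delta e^{hN}$.

*Step 2: projection.* For each of the $2h$ ordered pairs $(i,j)$ in turn, project $a_i$ orthogonally onto $\mathcal H_{ij}$ in the variable $W_{ij}$. Projections do not increase $L^2$ norms.

Let $y$ denote the other blocks of $i$, and $z$ the other blocks of $j$. The discarded part $\Delta(W_{ij},y)$ has norm at most $\delta$ as an integral operator. Indeed, $\mathcal H_{ij}$ contains all singular functions with $\lambda_e>\delta$, and earlier projections of $a_i$ act only on $y$. The integral changes by
$$\mathbb E\,\Delta(W_{ij},y)\,g(W_{ij},z)\,g'(y,z).$$
Here $g$ is the current $a_j$ times the kernel on the block $ij$. The function $g'$ is the product of all remaining factors, integrated over the remaining blocks. By (F1), $\|g\|_2\|g'\|_2\le e^{hN}$. So $\mathbb E_z[gg']$ has nuclear norm at most $e^{hN}$, and the change is at most $\delta e^{hN}$.

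The total error in Steps 1 and 2 is at most $3h\delta e^{hN}\le e^{-hN}\le w^h$.

*Step 3: factorization.* Let $\tilde a_i$ be the coefficient tensor of the projected $a_i$. It depends only on $(\pi_i,x_i)$, and $\|\tilde a_i\|\le1$. The integral is now the contraction of these tensors with the matrices $\Gamma_{x_ix_j}$ of the blocks.

Apply Lemma 3 to every block, with $\omega=2w(d_0^2/\delta)^{1/(2m)}$. For $i<j$, call the two factors $F_{ij}$ and $F_{ji}$. They depend only on $(x_i,x_j)$. For all $i\ne j$ and all $x_i$, they satisfy $\mathbb E_{x_j}F_{ij}^*F_{ij}\preceq\omega I$. Absorb $F_{ij}$ into $\tilde a_i$ and apply (F1). Since $w\le\omega$,
$$|I_\pi(x)|\le2\prod_ir_i(\pi_i,x)^{1/2},\qquad r_i(\pi_i,x)=\Big\|\Big(\bigotimes_{j\ne i}F_{ij}\Big)\tilde a_i\Big\|^2+\omega^{k-1}.$$
Given $x_i$, the matrices $F_{ij}$ with $j\ne i$ are independent. Hence $\mathbb E_x\,r_i(\pi_i,x)\le2\omega^{k-1}$.

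*Step 4: summing over transcripts.* The weights $4^{-|\pi_i|}$ sum to $2$ over all binary strings. So $\bar r_i(x)=\sum_{\pi_i}4^{-|\pi_i|}r_i(\pi_i,x)$ has mean at most $4\omega^{k-1}$. For the same reason, there are at most $4^L2^k$ tuples $\pi$. Using $r_i\le4^{|\pi_i|}\bar r_i$, we get
$$\operatorname{disc}(x)\le2^{3L+k+1}\prod_i\bar r_i(x)^{1/2}.$$
By Jensen's inequality, $\mathbb E[\log\bar r_i\mid\mathcal G]\le\log(4\omega^{k-1}/\beta)$. Therefore
$$\mathbb E[\log\operatorname{disc}(x)\mid\mathcal G]\le h\log\omega+O\big(L+k+k\log(1/\beta)\big).$$
Finally, $\log(d_0^2/\delta)=O(L+k^2N)$ and $m\ge k^2$. So $h\log\omega=h\log w+O(k^2+L+k^4N/m)$. ∎

### B. Analysis of the Block Model

**The Gaussian Kernel.** Let $W$ be an $N\times N$ standard Gaussian matrix, and let $\mathcal X=\{\pm1\}^N$. For $t\in\mathbb C$, define
$$K_t(W;x,y)=\chi(W)\exp\big(t\,x^TWy-t^2N^2/2\big),\qquad\chi(W)=\mathbf 1\big[\|W\|\le3\sqrt N\big].$$
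Put $\kappa=|t|^2N$. Then $|K_t|\le\exp((3\sqrt\kappa+\kappa/2)N)\le e^N$ for small $\kappa$.

For imaginary $t$, the kernel has modulus $e^{\kappa N/2}$ on its support. The next lemma shows that the term of order $\kappa N$ cancels in the cycle norm.

**Lemma 5.** *There are absolute constants $c_0,C_1>0$ such that, if $N\ge3$, $2\le m\le N$ and $\kappa\le c_0/\log^2N$, then*
$$\|K_t\|_m\le\exp\big(C_1(\kappa^2N+m)\big).$$

*Proof.* Put $b=\lceil2\log_2N\rceil$ and $R=6\sqrt N$, and define the entire function
$$\psi(W)=\exp\big(1-R^{-2b}\operatorname{tr}[(W^TW)^b]\big).$$
On real matrices $\psi\ge\chi$, because $N4^{-b}\le1$.

Let $X$ and $Y$ be the $N\times m$ matrices with columns $x_\ell$ and $y_\ell$. Let $\Lambda$ be the $m\times m$ matrix with $\Lambda_{\ell,\ell}=t$, with $\Lambda_{\ell+1,\ell}=\bar t$ cyclically, and with zeros elsewhere. Then $\|\Lambda\|\le2|t|$. With $Z=X\Lambda Y^T$, Lemma 2 gives $\|K_t\|_m^{2m}\le\mathbb E_{X,Y}|J|$, where
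$$J=e^{-N^2\operatorname{tr}(\Lambda^T\Lambda)/2}\;\mathbb E_W\,\psi(W)\,e^{\langle Z,W\rangle}.$$

*Step 1: clipping singular values.* Let $\lambda_1,\dots,\lambda_m$ be the singular values of $X$, and put
$$D_X^2=\sum_\ell(\lambda_\ell-\sqrt N)_+^2 .$$
Let $X_0$ be $X$ with each $\lambda_\ell$ replaced by $\min(\lambda_\ell,2\sqrt N)$. Put $X_1=X-X_0$ and $G_X=X_0^TX_0/N$. Since $(\lambda-\sqrt N)^2\ge4\sqrt N(\lambda-2\sqrt N)$ for all $\lambda$,
$$\|X_1\|_F\le D_X,\qquad\|X_1\|_*\le\frac{D_X^2}{4\sqrt N},\qquad\|G_X\|\le4 .$$
The numbers $\lambda_\ell^2/N-1$ sum to zero, and clipping only reduces their absolute values. Hence
$$\|G_X-I\|_*\le2\sum_\ell\Big(\frac{\lambda_\ell^2}N-1\Big)_+\le\frac{2D_X^2+4\sqrt{mN}\,D_X}N .$$

Make the same definitions for $Y$, and put $D^2=D_X^2+D_Y^2$. Then $D^2\le2mN\le2N^2$. Split $Z=Z_0+Z_1$, where
$$Z_0=X_0\Lambda Y_0^T,\qquad Z_1=X_1\Lambda Y_0^T+X_0\Lambda Y_1^T+X_1\Lambda Y_1^T .$$
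The bounds above give
$$\|Z_0\|\le8\sqrt{\kappa N},\qquad\|Z_1\|_*\le2|t|\big(D^2/2+D_XD_Y\big)\le2|t|D^2 .\tag{1}$$
Also, $\langle Z_0,Z_0\rangle=N^2\operatorname{tr}(\Lambda^TG_X\Lambda G_Y)$. Therefore
$$\begin{aligned}\tfrac12\big|\langle Z_0,Z_0\rangle-N^2\operatorname{tr}(\Lambda^T\Lambda)\big|&\le8\kappa N\big(\|G_X-I\|_*+\|G_Y-I\|_*\big)\\&\le16\kappa D^2+46\kappa\sqrt{mN}\,D .\end{aligned}\tag{2}$$

*Step 2: shifting the contour.* For real $W$ and complex $Z'$, put $\xi=\|W\|_{S_{2b}}/R$ and $\xi'=\|Z'\|_{S_{2b}}/R$. Expand the trace in $\psi(W+Z')$ into words, and apply Hölder's inequality for Schatten norms to each word that contains $Z'$. This gives
$$|\psi(W+Z')|\le\exp\big(1-2\xi^{2b}+(\xi+\xi')^{2b}\big).\tag{3}$$

Let $g(W)=\psi(W)e^{\langle Z,W\rangle-\langle W,W\rangle/2}$. By (3), the integral $\int g(W+Z')\,dW$ converges locally uniformly in $Z'$, so it is entire in $Z'$. It is constant for real $Z'$, and hence for all $Z'$. Taking $Z'=Z_0$ yields
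$$\mathbb E_W\,\psi(W)e^{\langle Z,W\rangle}=e^{\langle Z_0,Z_0\rangle/2}\;\mathbb E_W\,\psi(W+Z_0)\,e^{\langle Z_1,W+Z_0\rangle}.\tag{4}$$

For $Z'=Z_0$, (1) gives $\xi'\le3\sqrt\kappa\le1/(16b)$ when $c_0$ is small. If $\xi\le1/2$, then $(\xi+\xi')^{2b}\le1$. If $\xi\ge1/2$, then $(\xi+\xi')^{2b}\le e^{1/4}\xi^{2b}$. In both cases, (3) gives
$$|\psi(W+Z_0)|\le\exp(2-\xi^{2b}/2).$$

Put $\gamma=R\|Z_1\|_*$. By (1), $\gamma\le12\sqrt\kappa D^2\le N^2$, and $|\langle Z_1,W+Z_0\rangle|\le\gamma(\xi+1)$. For $\xi\ge2$ we have $\xi^{2b}/2\ge4^{b-1}\xi\ge\gamma(\xi+1)$. So the integrand on the right of (4) has modulus at most $e^{2+3\gamma}$ for every real $W$. Together with (2), this gives
$$\log|J|\le2+(36\sqrt\kappa+16\kappa)D^2+46\kappa\sqrt{mN}\,D\le2+\frac{D^2}{64}+O(\kappa^2mN).$$

*Step 3: averaging over $X$ and $Y$.* The number $D_X$ is the Frobenius distance from $X$ to the convex set $\{X':\|X'\|\le\sqrt N\}$. So it is a convex $1$-Lipschitz function of $X$. Moreover,
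$$\mathbb E D_X^2\le\mathbb E\|X^TX-NI\|_F^2/N=m(m-1),$$
so its median is at most $\sqrt2\,m$. By (F3), $\mathbb Ee^{D_X^2/64}\le5e^{m^2/16}$. The same holds for the independent matrix $Y$. Hence $\mathbb E|J|\le\exp(O(m^2+\kappa^2mN))$, and we take the $2m$-th root. ∎

**Analytic Continuation.** The following lemma carries smallness from a neighborhood of the origin to the true signal strength.

**Lemma 6.** *Let $F$ be subharmonic on $\mathbb C$. Let $H,H'\ge0$ and $0<r\le\theta\le\tau/2$. Suppose that $F\le0$ on $\mathbb R$, that $F\le H$ on $\{|z|\le\tau\}$, and that $F\le-H'$ on $\{|z|\le r\}$. Then*
$$F(\theta)\le\frac{4H\theta}\tau-\frac{H'\log2}{\log(2\theta/r)} .$$

*Proof.* On the upper half-disc of radius $\tau$, the function $\frac2\pi\arg\frac{\tau+z}{\tau-z}$ is harmonic. It equals $0$ on the diameter and $1$ on the arc, and it is at most $2|z|/\tau$. By (F5), $F(z)\le2H|z|/\tau$ there. The lower half-disc is symmetric. In particular, $F\le4H\theta/\tau$ on the circle $|z|=2\theta$.

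On the annulus $r\le|z|\le2\theta$, the harmonic function
$$\frac{4H\theta}\tau-H'\,\frac{\log(2\theta/|z|)}{\log(2\theta/r)}$$
therefore dominates $F$ on both boundary circles, and hence inside. Evaluate it at $z=\theta$. ∎

We can now prove the main result.

**Theorem 7.** *Let $s\ge1$ and $s^2\log^8n\le k\le n^{1/5}$. Fix a partition with at most $3n/k$ vertices per machine. Every local protocol that achieves $\eta$-recovery with probability at least $n^{-2}$ has cost*
$$L=\Omega\Big(\frac{n\,(k/s^2)^{1/3}}{\log^{4/3}(2s)}\Big).$$

*Proof.* *Step 1: a Gaussian representation.* Add dummy vertices with uniform labels until each machine has exactly $N=\lceil3n/k\rceil$ vertices. The protocol ignores them. Then $kN\le4n$ and $N\ge3k^4$. Write $\sigma=(x_1,\dots,x_k)$ for all the labels.

For real $t$, let $\mathbb P_{t,\sigma}$ be the law of independent variables $W_{uv}\sim\mathcal N(t\sigma_u\sigma_v,1)$, one for each pair $u<v$ of vertices. Let $\Phi$ be the standard normal distribution function, and put
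$$\mu=\frac{\Phi^{-1}(p)+\Phi^{-1}(q)}2,\qquad t_0=\frac{\Phi^{-1}(p)-\Phi^{-1}(q)}2,\qquad\theta=t_0\sqrt n .$$
Join two original vertices if $W_{uv}>-\mu$. Under $\mathbb P_{t_0,\sigma}$, this graph is the SBM with labels $\sigma$. On $[\epsilon,1-\epsilon]$, the derivative of $\Phi^{-1}$ lies between $\sqrt{2\pi}$ and a constant. Hence $1\le\theta=O(\sqrt s)$.

Let $W_{ij}$ be the $N\times N$ block between machines $i<j$. Let $\mathcal A_\sigma$ be the set of arrays on which the protocol achieves $\eta$-recovery of the original labels. For $t\in\mathbb C$, define
$$f_\sigma(t)=\mathbb E_0\Big[\mathbf 1_{\mathcal A_\sigma}\prod_{i<j}\chi(W_{ij})\prod_{u<v}e^{t\sigma_u\sigma_vW_{uv}-t^2/2}\Big],$$
where $\mathbb E_0$ is over standard Gaussian entries. This function is entire. For real $t$, it is the $\mathbb P_{t,\sigma}$-probability that the protocol succeeds and every block has norm at most $3\sqrt N$.

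The mean of a block at $t=t_0$ has norm $t_0N\le\sqrt N/2$. By (F4), the norm conditions fail with probability at most $k^2e^{-N/8}$. So $\mathbb E_\sigma f_\sigma(t_0)\ge2n^{-3}$, and the set
$$\mathcal G=\{\sigma:f_\sigma(t_0)\ge n^{-3}\}$$
has probability $\beta\ge n^{-3}$. Define
$$F(z)=\mathbb E\big[\log|f_\sigma(z/\sqrt n)|\ \big|\ \sigma\in\mathcal G\big].$$
This function is subharmonic, it is at most $0$ on $\mathbb R$, and $F(\theta)\ge-3\log n$.

*Step 2: the small disc.* At $t=0$, the output is independent of $\sigma$. By Hoeffding's inequality, it succeeds with probability at most $2e^{-\eta^2n/2}$. Each exponential factor in $f_\sigma(t)$ has second absolute moment $e^{|t|^2}$, and there are at most $8n^2$ factors. By Cauchy–Schwarz,
$$\mathbb E_\sigma|f_\sigma(z/\sqrt n)|\le\sqrt2\,\exp\big(-\eta^2n/4+4|z|^2n\big).$$
Conditioning on $\mathcal G$ costs a factor of at most $n^3$. By Jensen's inequality,
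$$F(z)\le-\eta^2n/8\qquad\text{for }|z|\le\eta/8 .\tag{5}$$

*Step 3: the large disc.* Put
$$\zeta=\theta\log(16\theta/\eta),\qquad\tau=c_1(k/\zeta)^{1/3},$$
where the constant $c_1\in(0,1]$ is chosen below. Since $\zeta^4=O(s^2\log^4(2s))$,
$$\frac\tau\zeta=\Omega\Big(\frac{(k/s^2)^{1/3}}{\log^{4/3}(2s)}\Big)=\Omega(\log^{4/3}n).\tag{6}$$
In particular, $\tau\ge2\theta$.

Fix $|z|\le\tau$ and let $t=z/\sqrt n$. Then
$$\kappa=|t|^2N\le4\tau^2/k\le4k^{-1/3}\le4\log^{-8/3}n,$$
so Lemma 5 applies. Define
$$a_i(\pi_i,x_i;W)=e^{-\kappa N/4}\;\mathbb E\Big[\mathbf 1\{\text{input of }i\in\mathcal R_i(\pi_i)\}\prod_{u<v\text{ in machine }i}e^{t\sigma_u\sigma_vW_{uv}-t^2/2}\Big],$$
where the expectation is only over the entries internal to machine $i$. There are at most $N^2/2$ exponential factors, each of mean modulus at most $e^{|t|^2/2}$. So $|a_i|\le1$.

The set $\mathcal A_\sigma$ is a disjoint union of cells. With the kernel $K_t$, it follows that
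$$|f_\sigma(t)|\le e^{k\kappa N/4}\operatorname{disc}(\sigma)\le e^n\operatorname{disc}(\sigma).$$

Take $m=\lceil k\sqrt N\rceil$, so that $k^2\le m\le N$. Apply Lemma 4 with $w=\exp(C_1(\kappa^2N+m))$. We have $k^2\kappa^2N=O(\tau^4n/k)$. Both $k^2m$ and $k^4N/m$ are $O(k^3\sqrt N)=O(n)$, and $k^2+k\log(1/\beta)=O(n)$. Thus, for an absolute constant $C_2$,
$$F(z)\le H:=C_2\big(L+n+\tau^4n/k\big)\qquad\text{for }|z|\le\tau .\tag{7}$$

*Step 4: combining the bounds.* By (5), (7) and Lemma 6,
$$-3\log n\le F(\theta)\le\frac{4H\theta}\tau-\frac{\eta^2\log2}8\cdot\frac{n\theta}\zeta .$$
Since $n\theta/\zeta=\Omega(n/\log n)$, this forces $H\ge\eta^2n\tau/(50\zeta)$.

By the choice of $\tau$, we have $\tau^4/k=c_1^3\tau/\zeta$. Choose $c_1$ with $C_2c_1^3\le\eta^2/100$. Then
$$C_2(L+n)\ge\frac{\eta^2}{100}\cdot\frac{n\tau}\zeta,$$
and (6) completes the proof. ∎

### C. Complexity in the $k$-machine and CONGEST Models

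**Theorem 8.** *Consider a randomized algorithm that achieves $\eta$-recovery with probability at least $1/n$.*

*(a) In the $k$-machine model with $s^2\log^8n\le k\le n^{1/5}$, it needs*
$$\Omega\Big(\frac n{B\,k^{5/3}\,s^{2/3}\log^{4/3}(2s)}\Big)\ \text{ rounds.}$$

*(b) In the CONGEST model with $s^2\log^8n\le\lfloor n^{1/5}\rfloor$, if it runs for $n^{O(1)}$ rounds, then it needs $\tilde\Omega(n^{16/15}/s^{2/3})$ messages.*

*Both statements also hold when the two communities are conditioned to have equal size.*

*Proof.* For (a), every machine has at most $3n/k$ vertices, except with probability $ke^{-\Omega(n/k)}$. Fix such a partition and the random bits so that the success probability is at least $1/(2n)$. Then apply Lemma 1 and Theorem 7. By (6), the term $n\log n$ in Lemma 1 is negligible.

For (b), do the same with a fixed balanced partition into $k=\lfloor n^{1/5}\rfloor$ parts.

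Finally, for even $n$, uniform labels are balanced with probability $\Omega(n^{-1/2})$. So a protocol that succeeds with probability $1/(2n)$ on balanced labels still meets the hypothesis of Theorem 7. ∎

**Evaluating a Given Community.** In the *cut counting* problem, each machine is told which of its vertices lie in a set $S$. Some machine must output $|E(S,V\setminus S)|$. Two parties can do this with $O(n)$ bits. For $k$ machines, Lemma 4 gives a tight bound.

**Theorem 9.** *There is a constant $c>0$ such that, for $2\le k\le cn^{1/3}$, cut counting with success probability $3/4$ takes $\Theta(n/(kB))$ rounds in the $k$-machine model.*

*Proof.* For the upper bound, each machine sends its membership bits to all the others. It then sends to machine 1 the number of cut edges at its own vertices of $S$.

For the lower bound, draw the graph from $G(n,1/2)$ and choose $S$ uniformly. With high probability, each machine has at least $N=\lfloor n/(2k)\rfloor$ vertices. Call $N$ of them its *core*. By averaging, fix the partition, the random bits, the memberships outside the cores, and all edges that do not join two different cores, keeping success probability at least $2/3$. What remains are uniform membership vectors $x_i\in\mathbb F_2^N$ and uniform blocks $W_{ij}\in\mathbb F_2^{N\times N}$.

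Let each machine append to its transcript the total degree of its vertices in $S$. As in Lemma 1, this gives a local protocol of cost $L=O(Tk^2B+k\log n)$. The number of edges inside $S$ is half the difference between the total degree and the cut size. So, for fixed $x$, a correct output determines $\sum_{i<j}x_i^TW_{ij}x_j$ modulo $2$.

Take $K(W;x,y)=(-1)^{x^TWy}$, and let $a_i$ be the indicator of $\mathcal R_i(\pi_i)$. Let $\mathcal G$ be the set of $x$ with conditional success probability at least $3/5$. It has probability at least $1/6$, and on it $\operatorname{disc}(x)\ge3/5-2/5=1/5$.

Let $2\le m\le N/2$. Lemma 2 with $\psi=\chi=1$ gives
$$\|K\|_m^{2m}\le\Pr\Big[\sum_\ell(x_\ell+x_{\ell+1})y_\ell^T=0\Big]=\mathbb E\,2^{-N\operatorname{rank}\{x_\ell+x_{\ell+1}\}} .$$
The first $m-1$ vectors $x_\ell+x_{\ell+1}$ are independent and uniform. Each lies in the span of its predecessors with conditional probability at most $2^{-N/2}$. So the right side is at most $(2^{-N}+2^{-N/2})^{m-1}$, and $\|K\|_m\le2^{-N/10}$.

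Apply Lemma 4 with $m=C'k^2$ for a large integer constant $C'$. We have $m\le N/2$ when $c$ is small. The lemma gives
$$-\log5\le-\frac{\log2}{10}\,hN+C_0\big(L+k^2+k\log6+k^2N/C'\big).$$
Hence $L=\Omega(k^2N)=\Omega(nk)$, and $T=\Omega(n/(kB))$. ∎

## IV. Upper Bounds

We now show that the instances in Theorem 8 with $s\ge C\log n$ are easy with broadcast, and that they become much easier when there are fewer than about $s^2$ machines. Both algorithms use one spectral routine. Here $C$ is a sufficiently large constant.

**Lemma 10.** *Let $A$ be an $a\times b$ matrix, where $\sqrt n\le a\le2b\le2n$. Suppose that its entries are independent and within $1$ of their means, and that $\mathbb EA=\alpha uv^T$ for sign vectors $u,v$ and $0<\alpha\le1$. If $\min(\alpha^2b,\alpha^4ab)\ge C\log n$, then $\pm u$ can be found with probability at least $1-n^{-3}$. The procedure uses only the row norms of $A$ and $O(\log n)$ products of $A$ or $A^T$ with vectors, all to $O(\log n)$ bits of precision.*

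*Proof.* Split the rows into halves $A_1,A_2$ with labels $u_1,u_2$, and write $A_1=\alpha u_1v^T+\Xi$. Bernstein's inequality and the usual net argument [28, Ch. 4] give, with probability $1-e^{-\Omega(a)}$,
$$\|\Xi\|=O(\sqrt b),\qquad\|\Xi v\|=O(\sqrt{ab}),\qquad\|\Xi\Xi^T-\mathbb E\,\Xi\Xi^T\|=O(\sqrt{ab}).$$

The matrix $\mathbb E\,\Xi\Xi^T$ is diagonal. So $A_1A_1^T$, with its diagonal deleted, equals $\alpha^2b\,u_1u_1^T$ plus an error of norm
$$O\big(\sqrt{ab}+\alpha a\sqrt b+\alpha^2b\big)=o(\alpha^2ab).$$
Run $O(\log n)$ steps of power iteration on this matrix from a Gaussian start. With probability at least $1-n^{-4}$, this gives a unit vector $x$ with $|\langle x,u_1\rangle|\ge\sqrt a/2$. The initial correlation is at least $n^{-O(1)}$, so sufficiently small inverse polynomial rounding errors do no harm.

The vector $y=A_1^Tx$ is independent of $A_2$. It satisfies $|\langle y,v\rangle|\ge\alpha b\sqrt a/4$ and $\|y\|^2=O(\alpha^2ab+b)$. By Hoeffding's inequality, each coordinate of $\operatorname{sign}(A_2y)$ agrees with $\operatorname{sign}(\langle y,v\rangle)\,u_2$, except with probability $\exp(-\Omega(\min(\alpha^2b,\alpha^4ab)))$. This recovers $\pm u_2$.

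To recover $u_1$ with the same sign, repeat the last step with the halves exchanged and $x=\pm u_2/\|u_2\|$. ∎

**Theorem 11.** *Let $s\ge C\log n$ and $2\le k\le n^{1/5}$. Exact recovery is possible with probability at least $1-1/n$:*

*(a) in $\tilde O(n/k)$ rounds, by an algorithm in which the machines broadcast $\tilde O(n)$ bits in total;*

*(b) in two rounds, if also $k\le s^2/(C\log n)$.*

*Proof.* Subtract $(p+q)/2$ from the off-diagonal entries of the adjacency matrix. The entry $uv$ then has mean $\alpha\sigma_u\sigma_v$, where $\alpha=(p-q)/2$. With high probability, each machine has $(1\pm o(1))n/k$ vertices.

(a) Split the vertices by ID into halves $V_1,V_2$, and apply Lemma 10 to the block $A$ indexed by $V_1\times V_2$. Each coordinate of a product with a public vector is computed by the home machine of the corresponding vertex, and then broadcast. A product thus takes $O(n\log n)$ broadcast bits and $\tilde O(n/k)$ rounds. This recovers the labels $u$ of $V_1$ up to sign. By Hoeffding's inequality, $\operatorname{sign}(A^Tu)$ gives the labels of $V_2$.

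(b) Each machine applies Lemma 10 to the block between its own vertices and all other vertices. Here $\alpha^2b=\Omega(s)$ and $\alpha^4ab=\Omega(s^2/k)$. So each machine learns its own labels up to sign, without communication.

To align the signs, machine 1 sends the label of its $j$-th vertex to machine $j$, for $j=1,\dots,k$. In the second round, machine $j$ forwards this label to everyone. Each machine $i\ne1$ sums the entries between its vertices and these $k$ vertices, weighted by the products of the estimated labels. With the true labels, this sum has $\Theta(n)$ independent terms of mean $\alpha$, so it is positive except with probability $e^{-\Omega(s)}$. Machine $i$ flips its labels if its sum is negative. ∎

## V. Conclusion

We showed that community detection in the stochastic block model does not admit the quadratic speedup known for connectivity, minimum spanning tree and PageRank. In dense graphs with $s\ge C\log n$, the round complexity is constant up to about $s^2$ machines. Beyond that point, and up to $n^{1/5}$ machines, it lies between $\tilde\Omega(n/(k^{5/3}s^{2/3}))$ and $\tilde O(n/k)$. The underlying discrepancy bound does not depend on the block model, and it is tight for cut counting.

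The main open question is the exact exponent of $k$. We conjecture that $\tilde\Theta(n/k)$ is the right answer for polylogarithmic $s$. It would also be interesting to treat sparse graphs with $p/q$ close to $1$, and to see whether Lemma 4 applies to other problems whose complexity is only known to lie between $n/k^2$ and $n/k$.

## References

[1] E. Abbe. Community detection and stochastic block models: recent developments. *JMLR*, 2018.

[2] K. J. Ahn, S. Guha, and A. McGregor. Analyzing graph structure via linear measurements. *SODA*, 2012.

[3] L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 1992.

[4] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *JACM*, 2001.

[5] L. Becchetti, A. Clementi, E. Natale, F. Pasquale, and L. Trevisan. Find your place: simple distributed algorithms for community detection. *SODA*, 2017.

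[6] R. Boppana. Eigenvalues and graph bisection: an average-case analysis. *FOCS*, 1987.

[7] M. Braverman, F. Ellen, R. Oshman, T. Pitassi, and V. Vaikuntanathan. A tight bound for set disjointness in the message-passing model. *FOCS*, 2013.

[8] M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[9] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[10] F. Dufoulon, S. Pai, G. Pandurangan, S. Pemmaraju, and P. Robinson. The message complexity of distributed graph optimization. arXiv:2311.14811.

[11] R. Fathi, A. R. Molla, and G. Pandurangan. Efficient distributed community detection in the stochastic block model. arXiv:1904.07494.

[12] D. Kempe and F. McSherry. A decentralized algorithm for spectral analysis. *JCSS*, 2008.

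[13] H. Klauck, D. Nanongkai, G. Pandurangan, and P. Robinson. Distributed computation of large-scale graph problems. *SODA*, 2015.

[14] H. Klauck, R. Špalek, and R. de Wolf. Quantum and classical strong direct product theorems and optimal time-space tradeoffs. *SIAM J. Comput.*, 2007.

[15] D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. 2019.

[16] C. Konrad, S. Pemmaraju, T. Riaz, and P. Robinson. The complexity of symmetry breaking in massive graphs. arXiv:2105.01833.

[17] Z. Li, P. Peng, and X. Zhu. Massively parallel algorithms for the stochastic block model. arXiv:2307.00530.

[18] N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Struct. Algorithms*, 2009.

[19] F. McSherry. Spectral partitioning of random graphs. *FOCS*, 2001.

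[20] S. Pai, G. Pandurangan, S. Pemmaraju, and P. Robinson. Can we break symmetry with $o(m)$ communication? arXiv:2105.08917.

[21] G. Pandurangan, P. Robinson, and M. Scquizzato. Fast distributed algorithms for connectivity and MST in large graphs. arXiv:1503.02353.

[22] G. Pandurangan, P. Robinson, and M. Scquizzato. On the distributed complexity of large-scale graph computations. arXiv:1602.08481.

[23] J. Phillips, E. Verbin, and Q. Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. arXiv:1107.2559.

[24] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[25] A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 2003.

[26] M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

[27] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

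[28] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[29] D. Woodruff and Q. Zhang. When distributed computation is communication expensive. arXiv:1304.4636.
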